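# Limits of State-independent Importance Sampling for Heavy-tailed Random Walks: Exact Sampling and High Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—Murthy and Juneja showed that a single product measure estimates the large deviation probability $p=\mathbb P\{S_n>b\}$ of a regularly varying random walk with bounded relative error. We determine how far this guarantee can be strengthened towards a bounded likelihood ratio, optimizing over all product measures. We assume zero mean, finite variance $\sigma^2$, right tail index $\alpha>2$, and $b\ge\tilde c n^{1/2+\epsilon}$ with $n\to\infty$. Let $R^*$ be the least mean number of product-form proposals with which acceptance–rejection samples the walk conditioned on $S_n>b$. We prove that $\log R^*\sim1+\pi(b/n)\log(1/p)$, where $\pi$ is the buffered probability of exceedance of one increment. Thus for $b=o(n)$ no product measure improves on the exponent of naive rejection. For Pareto-type tails, $R^*$ is bounded exactly when $b$ is at least of order $n(\log n)^{1/\alpha}$. We also locate the transition between second moments and exact sampling. For $b=o(n)$, the best $L^r$ norm of the normalized estimator is $p^{-((1-\sqrt{r^*/r})^+)^2+o(1)}$, where $r^*=b^2/(2\sigma^2n\log(1/p))$. For $b$ proportional to $n$, the transition occurs at $r$ of order $n/\log n$, and a mutual information formula gives the exponent.**

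## I. Introduction

Let $S_n=X_1+\dots+X_n$ be a zero mean random walk whose increments have a regularly varying right tail $\bar F$ of index $\alpha>2$. We study how closely a *state-independent* sampler, which draws the increments independently, can imitate the walk conditioned on $S_n>b$.

Murthy and Juneja [1] proved that exponential twisting, capped at $b$, estimates $p=\mathbb P\{S_n>b\}$ with bounded relative error for $b\ge\tilde cn^{1/2+\epsilon}$, provided the left tail is light. Earlier strongly efficient methods were state-dependent [2]. Murthy, Juneja and Blanchet [3] later obtained vanishing relative error by splitting the event and using a different measure for each part.

Bounded relative error concerns the second moment of the likelihood ratio. Error estimates and confidence intervals call for higher moments [4], and exact sampling by acceptance–rejection calls for a uniform bound. We ask how much of this one product measure can deliver. For finite variance increments, with $b$ in the range above and $n\to\infty$, our answers are as follows.

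1. The optimal rejection cost satisfies $\log R^*\sim1+\pi(b/n)\log(1/p)$ (Theorem 1). Here $\pi(a)$ is the mass of the upper part of the increment law whose conditional mean is $a$. The exponent therefore depends on the body of the distribution, although $p$ asymptotically depends only on its tail.
2. For $b=o(n)$ we find the critical moment order $r^*$, with its constant, and the exact exponent at every order $r\ge2$ (Theorem 2).
3. For $b$ proportional to $n$ we find the exact exponent on the critical scale $r\asymp n/\log n$ (Theorem 3).

The lower bounds allow a different law for each increment, chosen with full knowledge of $F$, $n$ and $b$. The matching upper bounds use i.i.d. samplers and need no light left tail.

The closest negative results known to us concern level crossing. Bassamboo, Juneja and Zeevi [5] rule out efficient i.i.d. changes of measure for crossing within a regenerative cycle, by a second moment argument. Dieker and Lagos [6] examine whether one particular state-dependent measure is suitable for exact sampling. For a fixed number of summands, Botev, Ridder and Rojas-Nandayapa [7] optimize over product measures in relative entropy. We know of no earlier determination of the best likelihood ratio bound, or of the critical moment order, for the problem in [1].

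Theorem 1 also identifies the best bound on $p$ that Chernoff's method gives with arbitrary product test functions. Such bounds are related to Csiszár's inequality [8] and are optimized under moment constraints in [9]. The function $\pi$ is the buffered probability of exceedance [10]; the same upper-tail average appears in bounds for sums under arbitrary dependence [11]. The optimization in Theorem 3 is a binary rational inattention problem [12], and we solve it with the optimality condition for log-optimal portfolios [13, Ch. 16]. Our samplers modify the capped twisting of [1], which itself follows classical truncation arguments [14].

Section II contains preliminaries and Section III the general lower bound. Exact sampling is treated in Section IV and high moments in Section V. Section VI gives an example and Section VII concludes. Two technical lemmas are proved in the appendix.

## II. Preliminaries

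### A. Problem setup

Let $X,X_1,X_2,\dots$ be i.i.d. with law $F$. The following holds throughout.

*Assumption 1:* $\mathbb EX=0$, $\mathbb EX^2=\sigma^2<\infty$, and $\bar F(x)=\mathbb P\{X>x\}$ is regularly varying with index $-\alpha$, where $\alpha>2$. The thresholds $b=b_n$ satisfy $b\ge\tilde cn^{1/2+\epsilon}$ for fixed $\tilde c,\epsilon>0$.

Limits are as $n\to\infty$ unless stated otherwise. We write
$$A=\{S_n>b\},\quad p=\mathbb P(A),\quad a=\frac bn,\quad L=\log\frac1{n\bar F(b)},\quad y=\frac b{L^2}.$$

### B. Samplers and efficiency notions

A *state-independent sampler* is a product probability measure $Q=Q_1\otimes\dots\otimes Q_n$ with $\mathbb P(\cdot\cap A)\ll Q$. Let $h_i$ be the density of the part of $Q_i$ that is absolutely continuous with respect to $F$, and put $H=\prod_ih_i(X_i)$. Then $\mathbb Eh_i(X)\le1$, and $H>0$ almost surely on $A$. The importance sampling estimator is $Z=\mathbb I_A/H$, set to zero on the singular part of $Q$.

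For $r\in[2,\infty)$ we always write $s=r-1$, and we define
$$D_r(Q)=\frac1s\log\mathbb E_Q\big[(Z/p)^r\big]=\frac1s\log\frac{\mathbb E[H^{-s};A]}{p^r},\qquad D_\infty(Q)=\log\operatorname{ess\,sup}\frac Zp.\tag{1}$$
This is the Rényi divergence of $\mathbb P(\cdot\,|A)$ from $Q$. It is nonnegative and nondecreasing in $r$, and $\|Z/p\|_{L^r(Q)}=e^{sD_r(Q)/r}$. For $r=\infty$ we read $1/s=0$ and $r/s=1$.

Let $D_r^*=\inf_QD_r(Q)$, the infimum being over state-independent samplers. Strong efficiency means $D_2(Q)=O(1)$. Naive simulation has $D_r=\log(1/p)$ for every $r$.

If $Z\le C$, then accepting a draw from $Q$ with probability $Z/C$ produces an exact sample from $\mathbb P(\cdot\,|A)$ after $C/p$ proposals on average. The optimal cost is therefore $R^*=e^{D_\infty^*}$. By rescaling the $h_i$,
$$pR^*=\inf\Big\{\prod_i\mathbb Eh_i(X):\ h_i\ge0,\ \prod_ih_i(X_i)\ge\mathbb I_A\text{ a.s.}\Big\},$$
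which is the best product-form Chernoff bound on $p$.

### C. Tail asymptotics

Under Assumption 1 it is known that
$$p\sim n\bar F(b)=e^{-L};\tag{2}$$
see [3, Eq. (7)]. Potter's bounds give $L\asymp\log b$ and $\bar F(y)\le2L^{2\alpha+2}\bar F(b)$ for large $n$. Consequently
$$nL^2/b^2\to0,\qquad n\bar F(y)\,e^{L/2}\to0.\tag{3}$$

For a function $g$, let $Q^g$ be the sampler that draws i.i.d. increments from $e^{g(x)}F(dx)/\mathbb Ee^{g(X)}$. The next lemma controls its normalizing constant.

*Lemma 1:* Fix $K\ge1$, and let $g=g_n$ satisfy
$$-KLx^-/b\le g(x)\le\min\{L+1,\ KL(1+x^+)/b\}.$$
Then
$$n\log\mathbb Ee^{g(X)}\le n\mathbb E[g(X);X\le y]+n\mathbb E[e^{g(X)};X>b/(4K)]+o(1).$$
The second term on the right is at most $e(4K)^\alpha+o(1)$.

### D. Buffered probability and information

Call a measurable $\varphi:\mathbb R\to[0,1]$ *$a$-feasible* if $\mathbb E[(X-a)\varphi(X)]\ge0$. With $u=\mathbb E\varphi(X)$, set
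$$I(\varphi)=\mathbb E\Big[\varphi(X)\log\frac{\varphi(X)}u+(1-\varphi(X))\log\frac{1-\varphi(X)}{1-u}\Big].$$
This is the mutual information between $X$ and a bit that equals one with probability $\varphi(X)$. It is convex in $\varphi$ and at most $\log2$. By Pinsker's inequality, it is at least $2\operatorname{Var}\varphi(X)$ [13].

For $a>0$ and $\kappa\ge0$ define
$$J(a,\kappa)=\sup\{\mathbb E\varphi(X)-\kappa I(\varphi):\varphi\text{ is $a$-feasible}\},\qquad\pi(a)=J(a,0).$$

*Lemma 2:* The function $\pi:(0,\infty)\to(0,1)$ is continuous and decreasing, with $\pi(0+)=1$. The quantile $q=q(a)=F^{-1}(1-\pi(a))$ satisfies $q<a$ and
$$\pi(a)=\frac{\mathbb E(X-q)^+}{a-q}.$$
As $a\to\infty$, we have $q\sim\frac{\alpha-1}\alpha a$ and $\pi(a)\sim\big(\frac\alpha{\alpha-1}\big)^\alpha\bar F(a)$.

## III. A lower bound for all state-independent samplers

We split $F$ into two parts. Under the first part the event $A$ is typical. Under the second it still occurs through one big jump. A product sampler must serve both, but it has only one normalization to spend.

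Given $\varphi:\mathbb R\to[0,1]$ with $u=\mathbb E\varphi(X)\in(0,1)$, put
$$F_1(dx)=\frac{\varphi(x)}uF(dx),\qquad F_0(dx)=\frac{1-\varphi(x)}{1-u}F(dx).$$
Let $\mathbb P_j,\mathbb E_j$ refer to i.i.d. increments with law $F_j$.

*Lemma 3:* Every state-independent sampler satisfies
$$u\log\mathbb E_1H+(1-u)\log\mathbb E_0H\le0.$$

*Proof:* Since $F=uF_1+(1-u)F_0$, the arithmetic–geometric mean inequality gives
$$\Big(\int h_i\,dF_1\Big)^u\Big(\int h_i\,dF_0\Big)^{1-u}\le\int h_i\,dF\le1.$$
Multiply over $i$. ∎

*Proposition 1:* Fix $\eta\in(0,1/2)$. Suppose that $a\le1/\eta$, that $\varphi=\varphi_n$ takes values in $[\eta,1-\eta]$, and that
$$(1+\eta)au\le\mathbb E[X\varphi(X)]\le a/\eta.$$
There is a constant $C=C(\eta,F)$ such that, for all large $n$ and all $r\in[2,\infty]$,
$$D_r^*\ge uL-(1+\eta)\frac{nI(\varphi)}s-C.$$

*Proof:* Write $I=I(\varphi)$, $\ell_j=\log(dF_j/dF)$ and $d_j=\mathbb E_j\ell_j(X)\ge0$. Then $ud_1+(1-u)d_0=I$.

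We have $\eta\le dF_j/dF\le1/\eta$ and $|\ell_j|\le|\varphi-u|/\eta$. Hence $\mathbb E_jX^2\le\sigma^2/\eta$ and $\mathbb E_j\ell_j(X)^2\le I/(2\eta^3)$. Put $T_j=nd_j+\eta nI+\eta^{-4}$. For $m\le n$, Chebyshev's inequality gives
$$\mathbb P_j\Big\{\sum_{i\le m}\ell_j(X_i)>T_j\Big\}\le\frac{nI/(2\eta^3)}{(\eta nI+\eta^{-4})^2}\le\frac18.\tag{4}$$

Let $A_1=A\cap\{\sum_{i\le n}\ell_1(X_i)\le T_1\}$. Since $\mathbb E_1X\ge(1+\eta)a$,
$$\mathbb P_1(A^c)\le n\sigma^2/(\eta^3b^2)\to0.$$
Thus $\mathbb P_1(A_1)\ge1/2$ for large $n$.

Next let $B=(2+\eta^{-2})b$. Let $A_0\subset A$ be the union over $i\le n$ of the disjoint events
$$\Big\{X_i>B,\ \ \max_{k\ne i}X_k\le B,\ \ \sum_{k\ne i}X_k>b-B,\ \ \sum_{k\ne i}\ell_0(X_k)\le T_0\Big\}.$$
Under $\mathbb P_0$, the second condition fails with probability at most $n\bar F(B)/\eta\to0$. Since $\mathbb E_0X\ge-a/\eta^2$, the third fails with probability at most $n\sigma^2/(\eta b^2)\to0$. By (4) and independence,
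$$\mathbb P_0(A_0)\ge n\eta\bar F(B)/2\ge c\,e^{-L}$$
for some $c=c(\eta,F)>0$.

On $A_j$ we have $d\mathbb P_j/d\mathbb P\le e^{T_j}/\eta$. For $r<\infty$, Hölder's inequality and (1) therefore give
$$\mathbb P_j(A_j)^r\le(\mathbb E_jH)^s\,\mathbb E_j[H^{-s};A_j]\le(\mathbb E_jH)^s\,\frac{e^{T_j}}\eta\,p^re^{sD_r(Q)}.$$
Equivalently,
$$D_r(Q)\ge\frac rs\log\frac{\mathbb P_j(A_j)}p-\log\mathbb E_jH-\frac{T_j+\log(1/\eta)}s.\tag{5}$$
This also holds for $r=\infty$, because $H\ge e^{-D_\infty(Q)}/p$ almost surely on $A$.

Average (5) over $j=1,0$ with weights $u,1-u$. By (2) and $1\le r/s\le2$, the first terms contribute at least $uL-O(1)$. By Lemma 3, the second terms contribute a nonnegative amount. The last terms contribute $-(1+\eta)nI/s-O(1)$. ∎

We now optimize over $\varphi$. Define
$$r^*=\frac{b^2}{2\sigma^2nL}.$$
By (3), $r^*/L\to\infty$.

*Proposition 2:* Let $r=r_n\in[2,\infty]$.

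(a) If $a\to a_0\in(0,\infty)$ and $n/(sL)\to\kappa\in[0,\infty)$, then $\liminf D_r^*/L\ge J(a_0,\kappa)$.

(b) If $a\to0$ and $r/r^*\to\rho\in(1,\infty]$, then $\liminf D_r^*/L\ge(1-\rho^{-1/2})^2$.

*Proof:* (a) Choose $\theta>0$ so small that $\varphi_1=\theta+(1-2\theta)\mathbf 1_{\{x>a_0\}}$ satisfies the $a_0$-feasibility inequality strictly. Given an $a_0$-feasible $\varphi_0$ and $\delta\in(0,1)$, let $\varphi=(1-\delta)\varphi_0+\delta\varphi_1$.

This $\varphi$ meets the hypotheses of Proposition 1 for every sufficiently small $\eta$ and all large $n$. Letting $\eta\downarrow0$ and using convexity of $I$,
$$\liminf D_r^*/L\ge(1-\delta)\big(\mathbb E\varphi_0(X)-\kappa I(\varphi_0)\big)-\delta\kappa\log2.$$
Let $\delta\downarrow0$ and take the supremum over $\varphi_0$.

(b) Fix $u\in(0,1)$, a small $\eta$ and a large $M$. Let $\tau(x)$ be $x$ clipped to $[-M,M]$, then centered so that $\mathbb E\tau(X)=0$. Both $\mathbb E[X\tau(X)]$ and $\mathbb E\tau(X)^2$ tend to $\sigma^2$ as $M\to\infty$. Take
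$$\varphi(x)=u+\lambda a\,\tau(x),\qquad\lambda=\frac{(1+\eta)u}{\mathbb E[X\tau(X)]}.$$
Then $\mathbb E[X\varphi(X)]=(1+\eta)au$ and $\varphi\to u$ uniformly, so Proposition 1 applies. Taylor expansion gives
$$I(\varphi)\sim\frac{\lambda^2a^2\,\mathbb E\tau(X)^2}{2u(1-u)}.$$
Note that $na^2/(2\sigma^2s)=Lr^*/s$. Letting $n\to\infty$, then $M\to\infty$ and $\eta\downarrow0$, we obtain
$$\liminf D_r^*/L\ge u-\frac u{\rho(1-u)}.$$
Choose $u=1-\rho^{-1/2}$, or let $u\uparrow1$ if $\rho=\infty$. ∎

## IV. The cost of exact sampling

For $z<a$, define the ramp
$$f_z(x)=\min\Big\{1,\frac{(x-z)^+}{b-nz}\Big\}.$$
On $A$ we have $\sum_i(X_i-z)^+>b-nz$, and hence $\sum_if_z(X_i)\ge1$. With $q=q(a)$ from Lemma 2 and a constant $k\in[0,L]$, let
$$g=(L-k)f_q+kf_0.\tag{6}$$
Then $\sum_ig(X_i)\ge L$ on $A$, so the following algorithm is exact.

**Algorithm 1:**
STEP 1: Draw $(x_1,\dots,x_n)$ from $Q^g$.
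STEP 2: If $\sum_ix_i>b$, RETURN the path with probability $\exp(L-\sum_ig(x_i))$.
STEP 3: If no path was returned, go to STEP 1.

It uses $e^{-L}(\mathbb Ee^{g(X)})^n/p$ proposals on average. By (2),
$$D_\infty^*\le n\log\mathbb Ee^{g(X)}+o(1).\tag{7}$$

*Theorem 1:* Under Assumption 1,
$$\log R^*\sim1+\pi(b/n)\log(1/p).$$

*Proof:* By (2) we may replace $\log(1/p)$ by $L$. Passing to subsequences, we may assume that $a\to a_0\in[0,\infty]$.

*The case $a_0=0$.* Here $\pi(a)\to1$. Naive rejection gives $D^*_\infty\le L+o(1)$. Proposition 2(b) with $r=\infty$ gives the matching lower bound.

*Upper bound for $a_0>0$.* By Lemma 2, $q$ is bounded below. The ratio $(a-q)/a$ is bounded away from zero: use $a-q\ge\mathbb E(X-a)^+$ if $a_0<\infty$, and $(a-q)/a\to1/\alpha$ otherwise. Hence (6) satisfies the hypothesis of Lemma 1 with a constant $K$ that does not depend on $k$. Also $g\ge0$ and
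$$n\mathbb Eg(X)\le\pi(a)L+k\,\mathbb EX^+/a.$$
If $a_0<\infty$, take $k=0$. Then (7) and Lemma 1 give $D_\infty^*\le\pi(a)L+O(1)$, as required.

If $a_0=\infty$, fix $k$ and $\delta\in(0,1/2)$. We have $g\le L$ everywhere, and $g(x)\le L-k\delta$ for $x\le(1-\delta)b$. So (7) and Lemma 1 give
$$D_\infty^*\le\pi(a)L+(1-\delta)^{-\alpha}+e^{-k\delta}(4K)^\alpha+o(1).$$
Let $k\to\infty$ and then $\delta\downarrow0$.

*Lower bound for $0<a_0<\infty$.* This is Proposition 2(a) with $r=\infty$, together with continuity of $\pi$.

*Lower bound for $a_0=\infty$.* Fix $\delta\in(0,1)$ and put $q'=(1+2\delta)\frac{\alpha-1}\alpha a$. Given $X>q'$, the variable $X/a$ converges in law to a Pareto variable with mean $1+2\delta$. We can therefore fix $T$ so large that $\varphi=\mathbf 1_{(q',Ta]}$ satisfies, for large $n$,
$$\mathbb E_1X\ge(1+\delta)a,\qquad u\ge(1-\delta)(1+2\delta)^{-\alpha}\pi(a).\tag{8}$$
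The second inequality uses Lemma 2. Note that $u\to0$.

Take any sampler with $D:=D_\infty(Q)<\infty$, so that $H\ge e^{-D}/p$ almost surely on $A$. The error terms below do not depend on the sampler. Chebyshev's inequality gives $\mathbb P_1(A^c)\le T^2/(\delta^2n)$. Hence, for large $n$,
$$\log\mathbb E_1H\ge L-D-1.\tag{9}$$

Let $B=(1+\delta)b$, which exceeds $Ta$ for large $n$. Under $F_0$ the mean is $o(a)$ and the second moment is at most $2\sigma^2$. The event
$$\Big\{X_i>B,\ \ \max_{j\ne i}X_j\le B,\ \ \sum_{j\ne i}X_j>-\delta b\Big\}\subset A$$
therefore has $\mathbb P_0$-probability $(1+o(1))\bar F(B)$, the same for each $i$.

Put $t_i=\int_{(B,\infty)}h_i\,dF_0$ and $m_i=\int_{(-\infty,B]}h_i\,dF_0$. Integrating $H$ over this event gives
$$t_i\prod_{j\ne i}m_j\ge\beta:=(1+o(1))\bar F(B)e^{-D}/p\qquad(1\le i\le n).$$
In particular $m=\prod_jm_j>0$, and $t_i/m_i\ge\beta/m$. Thus
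$$\mathbb E_0H=\prod_i(m_i+t_i)\ge m(1+\beta/m)^n\ge n\beta\Big(\frac n{n-1}\Big)^{n-1},$$
where the last step minimizes over $m>0$. By (2),
$$\log\mathbb E_0H\ge1-D-\alpha\log(1+\delta)+o(1).\tag{10}$$
Lemma 3, (9) and (10) yield
$$D\ge uL+1-\alpha\log(1+\delta)+o(1).$$
Use (8) and let $\delta\downarrow0$. ∎

*Corollary 1:* Under Assumption 1:

(a) If $b=o(n)$, then $R^*=p^{-1+o(1)}$.

(b) If $b/n\to a_0\in(0,\infty)$, then $R^*=p^{-\pi(a_0)+o(1)}$.

(c) $R^*$ is bounded if and only if $\bar F(b/n)\log n$ is bounded.

(d) $\liminf R^*\ge e$, and $R^*\to e$ if and only if $\bar F(b/n)\log n\to0$.

*Proof:* Parts (a) and (b), and the first claim in (d), are immediate from Theorem 1. Each condition in (c) and in the equivalence in (d) forces $a\to\infty$. In that case $\pi(a)L\asymp\bar F(a)(\log n+\log a)$, and $\bar F(a)\log a\to0$. ∎

When $\bar F(x)\sim cx^{-\alpha}$, the condition in (c) says that $b$ is at least of order $n(\log n)^{1/\alpha}$.

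*Remark 1:* The obstruction is specific to a single product measure. Following the decomposition in [3], take
$$g'(x)=\log\big(1+e^L\mathbf 1_{\{x>b\}}\big),\qquad g''(x)=L(x\wedge b)/b.$$
The second function is the twist of [1]. We have $\mathbb Ee^{g'(X)}=1+1/n$, and $(\mathbb Ee^{g''(X)})^n=O(1)$ by Lemma 1. On $A$, either $\sum_ig'(X_i)\ge L$ or $\sum_ig''(X_i)\ge L$, according to whether some increment exceeds $b$. So the mixture $(Q^{g'}+Q^{g''})/2$ has bounded rejection cost throughout the range of Assumption 1.

## V. Moments of growing order

### A. The sampler

For $u\in(0,1]$, $t>0$ and $\delta\in(0,1)$, let $v(x)=1-u+ue^{tx}$ and
$$g(x)=\frac1s\log v(x\wedge y)+h(x),\qquad h(x)=L\min\Big\{1,\frac x{\delta b}\Big\}\mathbf 1_{\{x>y\}}.\tag{11}$$
The first term twists the body of $F$, and the second adjusts its tail. Put
$$V_0=\mathbb E[1/v(X)],\qquad V_1=\mathbb E[e^{tX}/v(X)],$$
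and $W_j=\mathbb E\log v(X)+\log V_j$ for $j=0,1$.

*Proposition 3:* Fix $K\ge1$ and $\delta\in(0,1)$. Suppose that $L\le s<\infty$ and $t/s\le KL/b$. Then
$$D_r(Q^g)\le\max\Big\{\frac nsW_0,\ \ L+\frac ns\big(W_1-(1-\delta)ta\big)\Big\}+O(1),$$
where the $O(1)$ term is uniform in $u$, $t$ and $s$.

*Proof:* The function $\log v$ is increasing and $t$-Lipschitz, and it vanishes at $0$. Hence Lemma 1 applies with constant $K+1/\delta$. Since $\log v>0$ on $(y,\infty)$, it gives
$$n\log\mathbb Ee^{g(X)}\le\frac ns\mathbb E\log v(X)+O(1).\tag{12}$$

If $\sum_ih(X_i)<L$, then $\sum_iX_i\mathbf 1_{\{X_i>y\}}<\delta b$. So on $A$, either $\sum_ih(X_i)\ge L$ or $\sum_i(X_i\wedge y)>(1-\delta)b$. It follows that
$$\mathbb E\big[e^{-s\sum_ig(X_i)};A\big]\le e^{-sL}\Big(\mathbb E\frac1{v(X\wedge y)}\Big)^n+e^{-(1-\delta)tb}\Big(\mathbb E\frac{e^{t(X\wedge y)}}{v(X\wedge y)}\Big)^n.$$

The first expectation on the right is at most $V_0+\bar F(y)$. Since $V_0\ge F(0)>0$, its $n$th power is at most $2V_0^n$ for large $n$, by (3). The second expectation is at most $V_1$, because $e^{tx}/v(x)$ is nondecreasing. Finally,
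$$D_r(Q^g)=n\log\mathbb Ee^{g(X)}+\frac1s\log\mathbb E\big[e^{-s\sum_ig(X_i)};A\big]+\frac rs\log\frac1p.$$
The last term is $L+O(1)$ because $s\ge L$. Combining these bounds with (12) proves the claim. ∎

### B. Sublinear thresholds

*Theorem 2:* Suppose Assumption 1 holds and $b=o(n)$. Let $r=r_n\in[2,\infty]$.

(a) If $r/r^*\to\rho\in[0,\infty]$, then
$$\frac{D_r^*}{\log(1/p)}\to\begin{cases}0,&\rho\le1,\\(1-\rho^{-1/2})^2,&\rho>1.\end{cases}$$

(b) If $\limsup r/r^*<1$ and $(n/b)^2\bar F(n/b)\log n\to0$, then $D_r^*=O(1)$. The second condition holds whenever $b\le n/(\log n)^k$ for some $k>1/(\alpha-2)$.

*Proof:* (a) The lower bound is Proposition 2(b) together with $D_r^*\ge0$. For the upper bound, naive simulation covers $\rho=\infty$. By monotonicity in $r$, the case $\rho\le1$ follows by letting $\rho\downarrow1$. So assume $1<\rho<\infty$, and choose
$$u=1-\rho^{-1/2},\qquad t=\sqrt\rho\,a/\sigma^2.$$
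Then $t\to0$ and $t/s=O(L/b)$, so Proposition 3 applies.

If $f\in C^2$ has a bounded second derivative, dominated convergence gives
$$\mathbb Ef(tX)=f(0)+f''(0)\sigma^2t^2/2+o(t^2).$$
With $\nu(z)=1-u+ue^z$, apply this to $\log\nu$, $1/\nu$ and $e^z/\nu$. Their second derivatives at zero are $u(1-u)$, $2u^2-u$ and $(1-u)(1-2u)$, respectively. Therefore
$$W_0\sim\frac{\sigma^2t^2}2u^2,\qquad W_1\sim\frac{\sigma^2t^2}2(1-u)^2.$$
Moreover, $\frac ns\frac{\sigma^2t^2}2\sim L$ and $\frac nsta\sim2(1-u)L$. Proposition 3 now gives
$$\limsup D_r^*/L\le\max\{u^2,\ 1+(1-u)^2-2(1-\delta)(1-u)\}=u^2+2\delta(1-u).$$
Let $\delta\downarrow0$.

(b) By monotonicity we may take $s=\rho r^*$ with a fixed $\rho\in(0,1)$. Choose $t=a/\sigma^2$, $u=L^{-1/2}$ and $\delta<(1-\rho)/2$. Then $t/s=2L/(\rho b)$ and
$$\frac ns\,\sigma^2t^2=\frac ns\,ta=\frac{2L}\rho.\tag{13}$$

Write $z=tX$, $\nu=\nu(z)$ and $\omega=\bar F(1/t)$. The hypothesis gives $L\omega=o(t^2)$, and Karamata's theorem gives $\mathbb E[z;z>1]=O(\omega)$.

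For large $n$ we have $\nu\ge1/2$. On $\{z\le1\}$ we have $|\nu-1|\le2u|z|$, so
$$\log\nu+\nu^{-1}-1\le(\nu-1)^2/\nu\le8u^2z^2.$$
On $\{z>1\}$ the left side is at most $z$. Using $\log V_0\le V_0-1$, we get
$$W_0\le8u^2\sigma^2t^2+O(\omega)=O(t^2/L).$$
By (13), the first entry of the maximum in Proposition 3 is bounded above by a constant.

For the second entry, the inequality $\log\nu\le\nu-1$ gives
$$\log\nu+\frac{e^z}\nu-1\le e^z-1-\frac{u(1-u)(e^z-1)^2}\nu\le e^z-1.$$
On $\{z>1\}$ the left side is also at most $z+1/u$. Since $\mathbb Ez=0$, dominated convergence yields
$$W_1\le\mathbb E[e^z-1-z;z\le1]+\omega/u=(1+o(1))\sigma^2t^2/2.$$
By (13), the second entry is at most $L\big(1-(1-2\delta)/\rho+o(1)\big)$, which is eventually negative. The last sentence of (b) follows from Potter's bounds. ∎

### C. Linear thresholds

*Theorem 3:* Suppose Assumption 1 holds, $b/n\to a_0\in(0,\infty)$, and $n/(r\log(1/p))\to\kappa\in(0,\infty)$. Then
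$$\frac{D_r^*}{\log(1/p)}\to J(a_0,\kappa).$$
The limit is strictly positive, and
$$\pi(a_0)-\kappa\log2\le J(a_0,\kappa)\le\min\Big\{\pi(a_0),\ \frac{\sigma^2}{8\kappa a_0^2}\Big\}.$$

*Proof:* Write $J=J(a_0,\kappa)$. The lower bound on $D_r^*$ is Proposition 2(a).

The program defining $J$ is concave, and $\mathbf 1_{\{x>a_0\}}$ satisfies its one linear constraint strictly. By Lagrange duality [15, §8.3], there is $\gamma\ge0$ with
$$J=\sup_{0\le\varphi\le1}\big\{\mathbb E[(1+\gamma(X-a_0))\varphi(X)]-\kappa I(\varphi)\big\}.\tag{14}$$
We must have $\gamma>0$, since otherwise $\varphi\equiv1$ would give $1\le J\le\pi(a_0)<1$.

Put $t=\gamma/\kappa$, $m=(1-\gamma a_0)/\kappa$ and $w(x)=e^{m+tx}$. For $\xi\in[0,1]$ let
$$\Psi(\xi)=\mathbb E\log(1-\xi+\xi w(X)).$$
This function is concave, and it is continuous because the integrand is dominated by $|\log w(X)|$.

For $\xi\in(0,1)$, insert $\varphi=\xi w/(1-\xi+\xi w)$ in (14). Replacing the mean of $\varphi$ by $\xi$ in the definition of $I(\varphi)$ can only increase that expression. After this replacement the objective equals $\kappa\Psi(\xi)$. Hence $\kappa\max\Psi\le J$.

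The right tail of $X$ is heavy, so $\Psi'(0+)=\mathbb Ew(X)-1=\infty$. Thus $J>0$, and $\Psi$ has a maximizer $\xi\in(0,1]$. At this maximizer set
$$U_0=\mathbb E\frac1{1-\xi+\xi w(X)},\qquad U_1=\mathbb E\frac{w(X)}{1-\xi+\xi w(X)}.$$
If $\xi<1$, then $\Psi'(\xi)=U_1-U_0=0$ and $(1-\xi)U_0+\xi U_1=1$, so $U_0=U_1=1$. If $\xi=1$, then $U_1=1$, and $\Psi'(1-)=1-U_0\ge0$ by monotone convergence. In both cases $U_0,U_1\le1$.

Let $c=1-\xi+\xi e^m$ and $u=\xi e^m/c$. Then $1-\xi+\xi w=cv$, with $v$ as in (11). Consequently
$$W_0=\Psi(\xi)+\log U_0\le J/\kappa,\qquad W_1=\Psi(\xi)-m+\log U_1\le J/\kappa-m.$$
Proposition 3 applies, since $n/s\sim\kappa L$ and $L\asymp\log n$. Using $m+ta_0=1/\kappa$, it gives
$$\limsup D_r^*/L\le J+\delta\gamma a_0.$$
Let $\delta\downarrow0$.

Finally, the bounds on $J$ involving $\pi$ follow from $0\le I\le\log2$. A feasible $\varphi$ with mean $u$ satisfies
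$$a_0u\le\mathbb E[X(\varphi(X)-u)]\le\sigma\sqrt{I(\varphi)/2}.$$
Hence $J\le\max_u(u-2\kappa a_0^2u^2/\sigma^2)=\sigma^2/(8\kappa a_0^2)$. ∎

By monotonicity in $r$, when $b\sim a_0n$ an $L^r$ norm of size $n^{o(1)}$ is achievable for $Z/p$ if and only if $r=o(n/\log n)$.

## VI. An example

The experiments in [1] use $F(x)=e^{2x}/2$ for $x<0$ and $\bar F(x)=\frac12(1+x)^{-3}$ for $x\ge0$. Here $\sigma^2=3/4$. For $q\ge0$ we have $\mathbb E[X\,|\,X>q]=(3q+1)/2$, which gives
$$\pi(a)=\frac{27}{16(1+a)^3},\qquad a\ge\tfrac12.$$
Theorem 1 yields the following costs.

| $b$ | Naive rejection, $1/p$ | Best product proposal, $R^*$ |
|---|---|---|
| $n^{3/4}$ | $n^{5/4+o(1)}$ | $n^{5/4+o(1)}$ |
| $n$ | $n^{2+o(1)}$ | $n^{27/64+o(1)}$ |
| $2n$ | $n^{2+o(1)}$ | $n^{1/8+o(1)}$ |
| $n\log n$ | $n^{2+o(1)}$ | $e+o(1)$ |

The sampler of [1] has bounded relative error in every row. In the first row, $r^*\sim8\sqrt n/(15\log n)$. By Theorem 2, the $L^r$ norm of $Z/p$ can be kept bounded at $r=0.99\,r^*$. At $r=4r^*$, it is at least $n^{5/16+o(1)}$ for every state-independent sampler.

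## VII. Conclusion

Under Assumption 1, a single product measure can control far more than two moments of the likelihood ratio. It can bound the ratio by a constant multiple of $p$ only when $\bar F(b/n)\log n$ is bounded. We have found the optimal rejection cost on the logarithmic scale throughout this range of thresholds. We have also found the optimal moment exponents for sublinear and linear thresholds.

Our results do not decide whether $D_r^*$ is bounded when $r\sim r^*$. For $b=o(n)$ they establish boundedness below $r^*$ only under the extra condition in Theorem 2(b). Infinite variance increments and Weibull-type tails are not covered.

## Appendix

### Proof of Lemma 1

Use $\log\mathbb Ee^{g}\le\mathbb E[e^g-1]$ and split the range of $X$ into three parts.

For $x\le y$ and large $n$, we have $g(x)\le2K/L\le1$, so $e^g-1\le g+g^2$. By (3),
$$n\mathbb Eg(X)^2\le K^2\frac{nL^2}{b^2}\,\mathbb E(1+|X|)^2\to0.$$

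For $y<x\le b/(4K)$ and large $n$, we have $g(x)\le L/2$. This range contributes at most $n\bar F(y)e^{L/2}$, which tends to zero by (3).

The remaining range contributes at most
$$n\mathbb E[e^{g(X)};X>b/(4K)]\le e\,\frac{\bar F(b/(4K))}{\bar F(b)}\to e(4K)^\alpha.$$
∎

### Proof of Lemma 2

The upper-tail average $u\mapsto u^{-1}\int_{1-u}^1F^{-1}(z)\,dz$ is continuous on $(0,1)$. It decreases strictly from $\infty$ to $0$, because $X$ has mean zero and is unbounded above. Let $u$ be the point where it equals $a$, and let $q=F^{-1}(1-u)$. Then $q<a$.

Choose $\vartheta\in[0,1]$ so that $\varphi^*=\mathbf 1_{\{x>q\}}+\vartheta\mathbf 1_{\{x=q\}}$ has mean $u$. Then $\mathbb E[X\varphi^*(X)]=au$. So $\varphi^*$ is $a$-feasible and $\mathbb E(X-q)^+=(a-q)u$. Every $a$-feasible $\varphi$ satisfies
$$(a-q)\,\mathbb E\varphi(X)\le\mathbb E[(X-q)\varphi(X)]\le\mathbb E(X-q)^+.$$
Thus $\pi(a)=u$. This proves the formula, and shows that $\pi$ is the inverse of the upper-tail average. Continuity, monotonicity and $\pi(0+)=1$ follow.

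As $a\to\infty$, we have $q\to\infty$ and $u\sim\bar F(q)$. Karamata's theorem gives $\mathbb E(X-q)^+\sim q\bar F(q)/(\alpha-1)$. Hence $a-q\sim q/(\alpha-1)$, and the last claims follow from regular variation. ∎
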